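\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{observ}[thm]{Observation}
\newtheorem{alg}[thm]{Algorithm}

\def\X{{\mathcal{X}}}
\def\C{{\mathcal{C}}}
\def\D{{\mathcal{D}}}
\def\R{{\mathbb{R}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cat}{Cat}

\title{Incremental Clustering: The Exact Price of Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clustering is \emph{nice} if each point is nearer to all of its own cluster than to anything outside it. Ackerman and Dasgupta proved that a deterministic one-pass algorithm needs $2^{\Omega(p)}$ bits to find the unique nice clustering of adversarially ordered data in $\R^p$. We prove that $\Omega(n)$ bits are needed for $n$ points in the plane, even if the algorithm is randomized, makes any constant number of passes, and sees the data in random order. With less memory, the best achievable probability of finding a nice $k$-clustering is asymptotically the reciprocal of the $(k-1)$st Catalan number. We also characterize the best probability for every number of extra clusters. Finally, when the clusters are separated with margin $\gamma$, we show that the memory needed in $\R^p$ is $\Theta(\min\{n,\gamma^{-(p-1)/2}\})$ for fixed $k\ge3$ and $p\ge2$, up to the cost of storing one point.
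\end{abstract}

\section{Introduction}

When a data set is too large to keep, a clustering method has to read it point by point and decide as it goes what to forget. Such \emph{incremental} methods are very good at approximating cost functions like $k$-means~\cite{CWWZ}. A user, however, may want a particular partition, and a small cost does not guarantee that this partition has been found. Which kinds of cluster structure can still be recovered after most of the data has been discarded?

The natural test case is the strict separation property of Balcan, Blum and Vempala~\cite{BBV}, under which each point is nearer to all members of its own cluster than to any other point. Following Ackerman and Dasgupta~\cite{AD}, we call such clusterings \emph{nice}. They are easy to find in batch mode. The main theorem of~\cite{AD} (Theorem 3.8 there) is that no deterministic incremental algorithm with bounded memory finds them in general metric spaces, even when the nice $k$-clustering is unique, and that $2^{\Omega(p)}$ bits are required in $\R^p$. Positive results are available for the narrower class of \emph{perfect} clusterings, where all within-cluster distances are below all between-cluster distances~\cite{AD,KMKM}.

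To our knowledge, the theorem of~\cite{AD} is still the strongest lower bound for this problem, and it leaves room for optimism. In any fixed dimension its bound is a constant. It does not apply to algorithms that toss coins, to those that read the data twice, or to data that arrives in random order.

We show that none of these circumstances helps, even if all occur together. For $n$ randomly ordered points in the plane, a randomized algorithm with $r$ passes needs $\Omega(n/r)$ bits to do noticeably better than a guess (Theorem~\ref{thm:main}). With less memory, its probability of finding the unique nice $k$-clustering is at most $1/\Cat_{k-1}+o(1)$, where $\Cat_{k-1}=\frac1k\binom{2k-2}{k-1}$. For $k=3,4,5$ these limits are $1/2$, $1/5$ and $1/14$.

The next question is how much more separation would make the problem tractable. Suppose that the inequalities defining niceness hold with a factor $1+\gamma$ to spare. For fixed $k$ and $p$, our lower bound becomes $\Omega(\min\{n,\gamma^{-(p-1)/2}\}/r)$ bits, and we give a deterministic one-pass algorithm that stores $O(\gamma^{-(p-1)/2})$ points (Theorem~\ref{thm:margin}). On the line no margin is needed, so the plane is the first dimension in which the problem is hard. The dependence on $r$ in the bound $\Omega(n/r)$ is also the right one (Theorem~\ref{thm:passes}). These upper and lower bounds agree up to constants depending on $k$ and $p$, and up to the size of one point, which is $O(\log n)$ bits in our hard instances.

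Last, we revisit the remedy proposed in~\cite{AD}, which is to return a refinement of the target with $\ell>k$ clusters. That paper shows that $2^{k-1}$ centers suffice, and that no shorter list of centers can be guaranteed to be consistent with a nice target. The latter statement does not assume that the target is unique, and it allows no probability of error. We prove that even for a unique target, the best success probability with sublinear memory is the value $v(k,\ell)\le \ell/2^{k-1}$ of a finite game on binary trees. A one-pass algorithm storing $2^{k-1}+1$ points attains this value (Theorem~\ref{thm:guess}). Additional memory is therefore of essentially no use, in the worst case, until it becomes linear in $n$.

Several of our tools are borrowed. The idea of a pair of points whose joint presence spoils a cluster comes from~\cite{AD}, as does the use of single linkage to maintain $2^{k-1}$ candidates. Feigenbaum, Kannan and Zhang~\cite{FKZ} encoded set disjointness on a circle to show that the exact diameter of a planar stream requires linear space, and we use curvature in the same spirit. Our information argument is that of Bar-Yossef et al.~\cite{BJKS}, adapted to random order in the manner of Chakrabarti, Cormode and McGregor~\cite{CCM}. Our sketches descend from constructions for convex approximation, coresets and nearest-neighbour search~\cite{Dudley,AHV,Chan,AMM}. The main new ingredient is a planar hierarchy in which exponentially many clusters can be spoiled independently, so that any of its prunings into $k$ parts can be made the only nice $k$-clustering.

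\section{Definitions}

A data set is a set $X$ of $n$ distinct points in a metric space $(\X,d)$. In $\R^p$ we use the Euclidean norm, written $|\cdot|$. A \emph{$k$-clustering} of $X$ is a partition into $k$ nonempty sets.

\begin{definition}[Nice clustering, margin]
A \emph{triple} of a set $A\subseteq X$ is an ordered triple $(x,y,z)$ with $x,y\in A$, possibly equal, and $z\in X\setminus A$. It is a \emph{violation} if $d(x,y)\ge d(x,z)$. A clustering is \emph{\bf nice} if none of its clusters has a violation. It has \emph{\bf margin} $\gamma\ge0$ if $(1+\gamma)d(x,y)<d(x,z)$ for every triple of every cluster.
\end{definition}

If $X$ has exactly one nice $k$-clustering, we call it the \emph{target}. A set of centers \emph{induces} a partition by sending each point to its nearest center, with ties broken by a fixed rule. If the centers are data points and meet every cluster of a nice clustering, then the induced partition refines that clustering.

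\subsection{Incremental algorithms}

\begin{definition}
An \emph{\bf $(r,b,\ell)$-algorithm} reads the data $r\ge1$ times, always in the same order, and carries a state of $b\ge1$ bits from each point to the next. Its updates may depend arbitrarily on the state, the current point, the time, the parameters of the problem, and a random string that is not charged to memory. From the final state and the random string it produces a partition of $\X$ into at most $\ell$ parts. It \emph{\bf succeeds} if this partition, restricted to $X$, refines the target.
\end{definition}

The output may be given by centers or in any other way. For $\ell=k$, success means finding the target exactly. On data without a target, the algorithm may behave in any way within these rules. Our lower bounds are for a uniformly random order, and hence also hold for the worst order. Our algorithms work for every order.

\subsection{A guessing game}

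We identify the nodes of the infinite binary tree with binary strings, and call a node \emph{left} if it ends in $0$. A \emph{shape} is a finite, nonempty, prefix-closed set of nodes that contains $u0$ if and only if it contains $u1$. Unions and intersections of shapes are shapes. There are $\Cat_{k-1}$ shapes with $k$ leaves, and each has $2k-1$ nodes and depth at most $k-1$.

Let $\ell\ge k\ge2$. One player hides a shape $P$ with $k$ leaves. The other names a shape $Q$ with at most $\ell$ leaves, and wins if $P\subseteq Q$. By the minimax theorem, the value of this game is
\begin{equation}\label{eq:game}
v(k,\ell)=\max_\nu\min_P\Pr_{Q\sim\nu}[P\subseteq Q]=\min_\mu\max_Q\Pr_{P\sim\mu}[P\subseteq Q].
\end{equation}

\begin{observ}\label{obs:value}
We have $v(k,k)=1/\Cat_{k-1}$, \ $v(k,\ell)\le \ell/2^{k-1}$, and $v(k,2^{k-1})=1$.
\end{observ}
\begin{proof}
If $\ell=k$, then $P\subseteq Q$ means $P=Q$, and uniform play is optimal for both sides. For the second claim, pick a uniform node $u$ of depth $k-2$, and let $P$ be the smallest shape containing $u0$ and $u1$. It has $k$ leaves, and $Q$ has at most $\ell/2$ internal nodes of depth $k-2$. For the third, let $Q$ be the complete tree of depth $k-1$.
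\end{proof}

\section{A limitation that already holds in the plane}

Fix $k\ge3$. In this section, nodes have depth at most $k-1$ unless stated otherwise.

Here is the idea. We build a data set out of nested clusters $X_u$, one for each node $u$, all of which are initially nice. Each shape with $k$ leaves then gives a nice $k$-clustering. Every left cluster contains many designated pairs of points, and each point of a pair has two possible positions. Moving one point of a pair is harmless. Moving both spoils that one cluster and no other. By spoiling all left clusters outside a shape $P$, we make $P$ the only answer. An algorithm with little memory cannot tell whether any pair has been moved. Its output is then almost independent of $P$, and it is reduced to playing the guessing game.

We first list the properties that the argument needs, and afterwards realize them in the plane.

\begin{definition}\label{def:config}
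A \emph{\bf $(k,m)$-configuration} in $(\X,d)$ consists of $n$ \emph{slots}, each with an \emph{address} in $\{0,1\}^{k-1}$. Each left node $u$ owns $m$ pairs of slots whose addresses extend $u$, and no slot is in two pairs. A paired slot offers two points, labelled $0$ and $1$. Every other slot holds a fixed point. Points of different slots are distinct.

An assignment of bits to the paired slots selects a data set $X$. Let $X_u$ consist of the points whose addresses extend $u$, and call a pair a \emph{conflict} if both its bits are $1$. We require:
\begin{itemize}
\item Each address $u$ is carried by at least three slots, one of which holds a fixed point $o_u$.
\item For every assignment and every node $u$, the number of violations of $X_u$ equals the number of conflicts owned by $u$. In particular, it is zero if $u$ is not left.
\end{itemize}
The configuration has \emph{margin $\gamma$} if, for every assignment, each triple $(x,y,z)$ of each $X_u$ is either a violation or satisfies $(1+\gamma)d(x,y)<d(x,z)$.
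\end{definition}

For a shape $P$ with $k$ leaves, let $\C_P=\{X_u: u\text{ is a leaf of }P\}$, and let $B(P)$ be the set of left nodes not in $P$. Conflicts let us choose the target at will.

\begin{lemma}\label{lem:unique}
Suppose that each node in $B(P)$ owns exactly one conflict, and that there are no other conflicts. Then $\C_P$ is the unique nice $k$-clustering of $X$. It has margin $\gamma$ if the configuration does.
\end{lemma}
\begin{proof}
The leaves of $P$ own no conflicts, so $\C_P$ is nice and has the stated margin. Now let $\C$ be any nice $k$-clustering, and let $A\in\C$.

First, $A$ and $X_u$ are nested or disjoint, for every $u$. If not, fix $z\in A\setminus X_u$. For all $x\in A\cap X_u$ and $y\in X_u\setminus A$, the niceness of $\C$ gives $d(x,z)<d(x,y)$. So $X_u$ has at least $|X_u|-1\ge2$ violations, although $u$ owns at most one conflict.

Take the deepest $u$ with $A\subseteq X_u$. If $u$ has depth less than $k-1$, then $A$ meets both $X_{u0}$ and $X_{u1}$ and lies in neither, so $A=X_u$. Thus every cluster is either some $X_u$, or a proper subset of some $X_u$ of depth $k-1$.

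Suppose that $A\subsetneq X_u$ is of the second kind. Consider the $k$ disjoint nonempty sets consisting of $X_u\setminus A$ and the sets $X_w$, where $w$ runs over the siblings of the nonempty prefixes of $u$. A cluster meeting two of them would have to be $X_{u'}$ for a prefix $u'$ of $u$, which is impossible because $X_{u'}$ properly contains $A$. Hence $\C$ has at least $k$ clusters besides $A$, a contradiction.

Therefore $\C=\C_Q$ for a shape $Q$ with $k$ leaves. If $Q\ne P$, then some internal node $w$ of $Q$ has $w0\notin P$. The leftmost leaf of $Q$ below $w$ is then in $B(P)$, and its cluster has a violation. So $Q=P$.
\end{proof}

Next we show that conflicts are hard to notice. For a set $B$ of left nodes, define a distribution $\D_B$ on assignments as follows. Independently for each pair, choose one of its two slots uniformly, give it a uniform bit, and give the other slot the bit $0$. Then, independently for each $u\in B$, overwrite a uniformly chosen pair of $u$ with $(1,1)$. Given an algorithm, let $Y$ be the partition that its output induces on the fixed points $o_u$.

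We use the Hellinger distance, defined by $H^2(R,R')=1-\sum_\pi\sqrt{R(\pi)R'(\pi)}$, and three standard facts about it (see~\cite{BJKS}). It is a metric. Total variation distance is at most $\sqrt2H$. If $U$ is a uniform bit and $\Pi$ has law $R^\alpha$ given $U=\alpha$, then $I(U;\Pi)\ge H^2(R^0,R^1)$, with information measured in bits.

\begin{lemma}\label{lem:info}
Run an $(r,b,\ell)$-algorithm on the data in uniformly random order. For any left node $u\notin B$ and any integer $L\ge1$, the laws of $Y$ under $\D_B$ and $\D_{B\cup\{u\}}$ are within total variation distance $1/L+4\sqrt{Lrb/m}$.
\end{lemma}
\begin{proof}
Generate the order by permuting the slots, independently of the bits. Cut the stream into $L$ consecutive blocks of at most $\lceil n/L\rceil$ positions. Call a pair \emph{split} if its slots land in different blocks. A given pair fails to be split with probability at most $(\lceil n/L\rceil-1)/(n-1)\le1/L$.

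Condition on the permutation, the algorithm's random string, and the bits of all pairs not owned by $u$. These have the same law in both experiments, and are independent of the bits of the pairs of $u$. Let $\Pi$ be the list of states at the ends of all blocks in all passes. It has at most $Lrb$ bits and determines $Y$. For each value $\pi$, the event $\Pi=\pi$ is an intersection of $L$ events, one per block, each depending only on the bits in its block.

Under $\D_B$, let $E_i$ be the slot chosen in the $i$th pair of $u$, and let $U_i$ be the bit placed there. The $U_i$ are independent given $E=(E_1,\dots,E_m)$, so
\begin{equation}\label{eq:sum}
\sum_{i=1}^m I(U_i;\Pi\mid E)\le I(U_1,\dots,U_m;\Pi\mid E)\le Lrb.
\end{equation}

Fix a split pair $i$ and a value $e$ of $E_{-i}=(E_j)_{j\ne i}$. Let $R^{\alpha\beta}$ be the law of $\Pi$ when $E_{-i}=e$ and pair $i$ is set to $(\alpha,\beta)$. Given $e$, the bits of all other slots are independent. Since the pair is split, the law factors as $R^{\alpha\beta}(\pi)=\phi_\alpha(\pi)\psi_\beta(\pi)$. Hence $R^{00}(\pi)R^{11}(\pi)=R^{10}(\pi)R^{01}(\pi)$. With $h_1=H(R^{00},R^{10})$ and $h_2=H(R^{00},R^{01})$, we obtain
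\[
H(R^{00},R^{11})=H(R^{10},R^{01})\le h_1+h_2 .
\]
Also,
\[
I_i(e):=I(U_i;\Pi\mid E_i,\,E_{-i}=e)\ \ge\ \tfrac12(h_1^2+h_2^2)\ \ge\ \tfrac14(h_1+h_2)^2 .
\]
Overwriting pair $i$ changes the conditional law of $\Pi$ from $\frac12R^{00}+\frac14R^{10}+\frac14R^{01}$ to $R^{11}$. Comparing both with $R^{00}$, we see that their total variation distance is at most $\frac54\sqrt2\,(h_1+h_2)\le4\sqrt{I_i(e)}$.

Now average over $e$ and over the uniform choice of $i$. By concavity of the square root and~\eqref{eq:sum}, the split pairs contribute at most $4\sqrt{Lrb/m}$. The others contribute at most the fraction of pairs that are not split, whose expectation is at most $1/L$.
\end{proof}

The two lemmas combine as follows.

\begin{thm}\label{thm:config}
Suppose that $(\X,d)$ contains a $(k,m)$-configuration with $n$ slots and margin $\gamma$. Let $\ell\ge k$ and $0<\eps<1$. For every $(r,b,\ell)$-algorithm with $rb\le\eps^3m/2^{3k+5}$, there is an $n$-point data set with a unique nice $k$-clustering, of margin $\gamma$, on which the algorithm succeeds in random order with probability at most $v(k,\ell)+\eps$.
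\end{thm}
\begin{proof}
There are $J=2^{k-1}-1$ left nodes. Take $L=\lceil2J/\eps\rceil\le3J/\eps$. Since $rb\le\eps^3m/(192J^3)$, the bound in Lemma~\ref{lem:info} is at most $\eps/J$. Adding nodes one at a time, we find that the law of $Y$ under any $\D_B$ is within $\eps$ of its law under $\D_\emptyset$.

Say that $Y$ \emph{fits} a shape if any two points $o_u,o_w$ in the same part of $Y$ have addresses extending the same leaf of that shape. If $Y$ fits two shapes, it fits their union, because the leaf of the union above an address is the deeper of the two leaves above it. Let $Q(Y)$ be the union of the one-node shape and all $k$-leaf shapes that $Y$ fits. Then $Y$ fits $Q(Y)$. Since $Y$ has at most $\ell$ parts and each leaf has some $o_u$ below it, $Q(Y)$ has at most $\ell$ leaves.

Draw $P$ from an optimal $\mu$ in~\eqref{eq:game}, and then draw the data from $\D_{B(P)}$. By Lemma~\ref{lem:unique} the target is $\C_P$, so success implies $P\subseteq Q(Y)$. If the data is drawn from $\D_\emptyset$ instead, the probability that $P\subseteq Q(Y)$ changes by at most $\eps$. But then $Y$ is independent of $P$, and this probability is at most $v(k,\ell)$. So the average success probability is at most $v(k,\ell)+\eps$, and the same bound holds for some data set in the support.
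\end{proof}

It remains to find configurations in Euclidean space. We start with a planar skeleton in which each left cluster fails to be nice because of a single tie.

\begin{lemma}\label{lem:skeleton}
For each $h\ge0$ there is a set $S\subset\R^2$ of $2^{h+2}-1$ points, with addresses in $\{0,1\}^h$, that has the following properties. Here nodes have depth at most $h$, and $S_u$ is the set of points whose addresses extend $u$.
\begin{itemize}
\item[(a)] For each left node $u$, the set $S_u$ has exactly one violation $(x_u,y_u,z_u)$, and it is a \emph{tie}: $|x_u-y_u|=|x_u-z_u|$. No other $S_u$ has a violation.
\item[(b)] Only one pair of points attains the diameter of $S$.
\item[(c)] Each address $u$ is carried by at least three points, one of which is designated $o_u$.
\item[(d)] All the points $x_u,y_u,z_u,o_u$ and the two ends of the diameter are distinct.
\end{itemize}
\end{lemma}
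\begin{proof}
For $h=0$, take the ends of a segment and designate its midpoint. For $h\ge1$, let $A$ be a skeleton of height $h-1$, scaled and placed so that its diameter joins $y=(0,0)$ to $x=(1,0)$. No proper subset $A_u$ of $A$ contains both $x$ and $y$. Otherwise (a) would give $|x-w|\ge|x-y|$ for $w\in A\setminus A_u$, contrary to (b). We proceed in three steps.

\emph{Add a copy.} Let $A'=\frac12A+(2,0)$, whose diameter joins $z=(2,0)$ to $x'=(\frac52,0)$. Prefix the addresses in $A$ by $0$ and those in $A'$ by $1$. Every point of $A$ is within distance $1$ of $y$, so all except $x$ have first coordinate below $1$. Every point of $A'$ is within distance $\frac12$ of $x'$, so all except $z$ have first coordinate above $2$. Thus distances between $A$ and $A'$ exceed $1$, except for $|x-z|=1$. Distances within $A$ or within $A'$ are below $1$, except for $|x-y|=1$. The violations are therefore the ties inherited from the two copies, together with the tie $(x,y,z)$ of the new left node $0$.

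For $w\in A$ and $w'\in A'$ we have $|w-w'|\le|w-x|+1+|z-w'|\le\frac52$, with equality only for $(w,w')=(y,x')$. So $\{y,x'\}$ is the unique diametral pair. The only remaining defect is that $y$ is both in a tie and an end of the diameter.

\emph{Tilt the copy.} Rotate $A'$ about $z$ through a small nonzero angle, keeping the names of its points. Every tie is preserved exactly, since it lies within $A$, lies within $A'$, or is $(x,y,z)$. The finitely many strict inequalities survive if the angle is small enough. The vectors $x-y$ and $x'-y$ are now linearly independent.

\emph{Add a twin of $y$.} Choose $\xi$ with $\langle\xi,x-y\rangle>0>\langle\xi,x'-y\rangle$, and add the point $y'=y+t\xi$ with the address of $y$. For small $t>0$,
\[
|x-y'|<|x-y|\qquad\text{and}\qquad|x'-y'|>|x'-y|.
\]
A triple involving $y'$ becomes a triple of the same node when $y'$ is replaced by $y$. If the latter is not a violation, then for small $t$ neither is the former. By (d) for $A$, the only tie involving $y$ is $(x,y,z)$, and the first inequality shows that $(x,y',z)$ is not a violation. By the second inequality, $\{y',x'\}$ is the unique diametral pair for small $t$. This proves (a) and (b). Property (c) is inherited. Property (d) holds because $y'$ is new, while $x,y,z,x'$ were the ends of the diameters of the two copies. The number of points is $2|A|+1$.
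\end{proof}

Each tie can be opened up into many independent pairs.

\begin{lemma}\label{lem:gadget}
Let $x,y,z\in\R^2\subseteq\R^p$ be distinct, with $|x-y|=|x-z|$. There are constants $c,C>0$, depending on these points but not on $p$, with the following property. If $0<\eta\le\rho\le\frac12$ and $m\le(\rho/\eta)^{p-1}$, then there are points $x_i^\alpha$ within $C\rho$ of $x$ and $y_j^\beta$ within $C\rho$ of $y$, for $1\le i,j\le m$ and $\alpha,\beta\in\{0,1\}$, such that
\[
|x_i^\alpha-z|-|x_i^\alpha-y_j^\beta|\quad
\begin{cases}\le-c\eta^2&\text{if $i=j$ and $\alpha=\beta=1$,}\\ \ge c\eta^2&\text{otherwise.}\end{cases}
\]
Moreover, $x_i^\alpha\ne x_j^\beta$ and $y_i^\alpha\ne y_j^\beta$ whenever $i\ne j$.
\end{lemma}
\begin{proof}
Translate so that $z=0$. Then $|y|^2=2\langle x,y\rangle$. The inversion $\iota(w)=2w/|w|^2$ is its own inverse, and it turns the comparison of distances into an inner product:
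\begin{equation}\label{eq:inv}
|a|^2-|a-\iota(w)|^2=|\iota(w)|^2\,(\langle a,w\rangle-1).
\end{equation}
Let $F$ be the linear map that sends $e_1$ to $x$, sends $e_2$ to a unit vector of $\R^2$ orthogonal to $y$, and fixes $e_3,\dots,e_p$. It is invertible because $\langle x,y\rangle\ne0$, and the norms of $F$ and $F^{-1}$ are bounded independently of $p$. Also $F^\top\iota(y)=e_1$.

For $s\in\R^{p-1}$, put $\omega(s)=\sqrt{1+|s|^2}$, $f(s)=(\omega(s),s)$ and $g(s)=(\omega(s),-s)$. Then
\[
\langle f(s),g(t)\rangle=1+\tfrac12\left(|s-t|^2-(\omega(s)-\omega(t))^2\right).
\]
Choose $s_1,\dots,s_m$ of norm at most $\rho$, at mutual distances at least $\eta$. This is possible because the $\eta$-balls around a maximal such set cover the ball of radius $\rho$. On that ball $\omega$ is $\frac12$-Lipschitz. So, with $\theta=\eta^2/16\le1/64$, the product $\langle f(s_i),g(s_j)\rangle$ equals $1$ if $i=j$, and is at least $1+\frac38\eta^2=1+6\theta$ otherwise.

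Set $\lambda_0=e^{2\theta}$ and $\lambda_1=e^{-\theta}$, and define
\[
x_i^\alpha=\lambda_\alpha Ff(s_i),\qquad w_j^\beta=\lambda_\beta(F^\top)^{-1}g(s_j),\qquad y_j^\beta=\iota(w_j^\beta).
\]
Then $\langle x_i^\alpha,w_j^\beta\rangle=\lambda_\alpha\lambda_\beta\langle f(s_i),g(s_j)\rangle$. If $i=j$ and $\alpha=\beta=1$, this equals $e^{-2\theta}\le1-\theta$. For the other bits with $i=j$, it is at least $e^\theta\ge1+\theta$. If $i\ne j$, it is at least $(1-2\theta)(1+6\theta)\ge1+\theta$.

The vectors $\lambda_\alpha f(s_i)$ and $\lambda_\beta g(s_j)$ have norms in $[\frac12,2]$. So the norms of $x_i^\alpha$, $w_j^\beta$ and $y_j^\beta$ lie between two positive constants, and~\eqref{eq:inv} gives the required inequalities. The same vectors are within $O(\rho)$ of $e_1$. Together with the identity $|\iota(w)-\iota(w')|=2|w-w'|/(|w||w'|)$, this gives the bounds $C\rho$. Finally, $s_i$ can be recovered from the direction of $f(s_i)$ or of $g(s_i)$, so different indices give different points.
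\end{proof}

\begin{lemma}\label{lem:euclid}
For each $k\ge3$ there is $\gamma_k>0$ such that, for all $p\ge2$ and $0<\gamma\le\gamma_k$, the space $\R^p$ contains a $(k,m)$-configuration with $n$ slots and margin $\gamma$ whenever
\[
1\le m\le\min\left\{n/2^{k+1},\ (\gamma_k/\gamma)^{(p-1)/2}\right\}.
\]
\end{lemma}
\begin{proof}
Take a skeleton of height $k-1$. Let $\tau>0$ be a lower bound on all distances between its points, and on $|x-z|-|x-y|$ over all triples of all $S_u$ other than the ties. Let $c,C$ be valid in Lemma~\ref{lem:gadget} for every tie, and fix $0<\rho\le\frac12$ with $C\rho\le\tau/8$. These numbers depend only on $k$. We choose $\eta\le\rho$ below.

For each left node $u$, apply Lemma~\ref{lem:gadget} to its tie. Replace $x_u$ by the $m$ slots $\{x_i^0,x_i^1\}$ and $y_u$ by the $m$ slots $\{y_i^0,y_i^1\}$, pairing slots with equal indices. All other skeleton points become fixed slots. This makes at most $2^{k+1}m\le n$ slots. Bring the number up to $n$ with distinct fixed points within $C\rho$ of one $o_u$. Each point is now within $\tau/8$ of a skeleton point, its \emph{parent}, whose address it takes. By (d), each $z_u$ is the parent only of itself.

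The parents of a triple $(x,y,z)$ of $X_u$ form a triple of $S_u$. If that is not a tie, then $|x-z|-|x-y|\ge\tau/2$. If it is a tie, then $(x,y,z)=(x_i^\alpha,y_j^\beta,z_u)$, with both slots owned by $u$, and Lemma~\ref{lem:gadget} applies. So each conflict of $u$ gives exactly one violation of $X_u$, and every other triple satisfies $|x-z|-|x-y|\ge c'\eta^2$, where $c'=\min\{c,\tau/2\}$.

All distances are at most $\Lambda=\diam S+\tau$, so the configuration has margin $c'\eta^2/(2\Lambda)$. Put $\gamma_k=c'\rho^2/(2\Lambda)$ and $\eta=\rho\sqrt{\gamma/\gamma_k}$. Then the margin is $\gamma$, and $m\le(\rho/\eta)^{p-1}$ as required.
\end{proof}

We have arrived at the main result.

\begin{thm}\label{thm:main}
Let $k\ge3$, $\ell\ge k$, $p\ge2$, $\gamma\ge0$ and $0<\eps<1$. Consider any $(r,b,\ell)$-algorithm for $n$ points in $\R^p$ with
\[
rb\ \le\ \frac{\eps^3}{2^{4k+7}}\,\min\left\{n,\ \left(\frac{\gamma_k}{\gamma}\right)^{(p-1)/2}\right\},
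\]
where the minimum is read as $n$ if $\gamma=0$. Then there is an $n$-point data set with a unique nice $k$-clustering, of margin $\gamma$, on which the algorithm succeeds in uniformly random order with probability at most $v(k,\ell)+\eps$.

In particular, finding the unique nice $k$-clustering of planar data with probability above $1/\Cat_{k-1}+\eps$ requires more than $\eps^3n/(2^{4k+7}r)$ bits.
\end{thm}
\begin{proof}
If $\gamma=0$, replace it by a positive value so small that the minimum is $n$. Call the minimum $W$. As $rb\ge1$, we have $W\ge2^{4k+7}$, and so $\gamma\le\gamma_k$. Let $m=\lfloor W/2^{k+1}\rfloor\ge W/2^{k+2}$. Then $rb\le\eps^3m/2^{3k+5}$, and we apply Lemma~\ref{lem:euclid} and Theorem~\ref{thm:config}.
\end{proof}

Taking $k=\ell=3$, $\gamma=\gamma_3/4$ and $n\ge2^{p-1}$ shows that $\Omega(2^p/r)$ bits are needed for success probability $2/3$. So a bound exponential in the dimension, as in~\cite{AD}, holds even under a constant margin.

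The hard instances do not rely on high precision. Fix $k$ and $p$. We may assume $\eta\ge\rho/n$, since raising $\eta$ to that value only improves the margin and still leaves room for $m$ pairs. Each $s_i$ is a Lipschitz function of any point built from it, and the padding points can be equally spaced on a segment. Points of different slots are then $\Omega(1/n)$ apart. All the inequalities we used, including those for the margin, have slack $\Omega(n^{-2})$. The points can therefore be rounded to a grid of mesh $\Theta(n^{-2})$, after which each takes $O(\log n)$ bits.

\section{Clusterings with a margin}

We now show that the dependence on $\gamma$ in Theorem~\ref{thm:main} is correct. The starting point is the following fact from~\cite{BBV}, in the form used in~\cite{AD}. We view a single-linkage tree as a shape by ordering children according to a fixed rule.

\begin{lemma}\label{lem:sl}
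Let $\C$ be a nice $k$-clustering of $X$, and let $\emptyset\ne T\subseteq X$. The nonempty sets $C\cap T$, for $C\in\C$, are nodes of the single-linkage tree of $T$, and form the leaves of a shape. In particular, points of $T$ below a common node of depth $k-1$ belong to the same cluster.
\end{lemma}
\begin{proof}
Consider the first merge that joins a point $x\in C$ to a point $z\notin C$. If some $y\in C\cap T$ were outside the component of $x$ at that time, then $d(x,y)<d(x,z)$ would contradict the choice of merge. So $C\cap T$ is a node, as it also is if there is no such merge. These nodes partition $T$, so they are the leaves of a shape. There are at most $k$ of them, so their depth is at most $k-1$.
\end{proof}

Our algorithm divides the points seen so far into \emph{groups}, and stores only a nonempty subset of each group, called its \emph{sketch}. A subroutine {\sc Thin} selects the subset. If {\sc Thin} keeps a single point, this is a variant of Algorithm 5.2 of~\cite{AD}.

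\begin{alg}\label{alg:merge} Merge and thin.
\begin{tabbing}
For each new point $x$:\\
\ \ \ \ \ \= Start a new group with sketch $\{x\}$\\
\> If there are more than $2^{k-1}$ groups:\\
\> \ \ \ \ \ \= Run single linkage on one point from each sketch\\
\>\> Find two of these points below a common node of depth $k-1$\\
\>\> Merge their groups, replacing their sketches $K_1,K_2$ by $\textsc{Thin}(K_1\cup K_2)$
\end{tabbing}
\end{alg}

The two points exist because a binary tree with more than $2^{k-1}$ leaves has an internal node of depth $k-1$. By Lemma~\ref{lem:sl} and induction, each group lies within one cluster of any nice $k$-clustering of $X$. The task is to keep enough of each group to decide, at the end, which groups belong together.

Let $p\ge2$ and $0<\gamma\le1$, and put $\zeta=\gamma/30$. In each hyperplane $\{w:w_i=j/\sqrt p\}$, for $1\le i\le p$ and $j\in\mathbb Z$, fix a maximal $\sqrt\zeta$-separated set. Let $N$ be the union of these sets. A segment of length $1$ spans at least $1/\sqrt p$ in some coordinate, so it meets one of the hyperplanes and passes within $\sqrt\zeta$ of $N$. The set $N$ does not depend on the data, and this is what will keep errors from accumulating over many merges.

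\begin{tabbing}
{\sc Thin}$(K)$\\
\ \ \ \ \ \= Let the \emph{scale} $\sigma$ be the integer power of $2$ with $16\sigma\le\diam K<32\sigma$\\
\> Keep a pair of points that attains $\diam K$\\
\> For each $s\in\sigma N$ with $d(s,K)\le3\sigma$, keep a point of $K$ nearest to $s$
\end{tabbing}

Thinning preserves the diameter, and hence the scale. The relevant points $s$ lie in a ball of radius $35\sigma$. This ball meets at most $p(70\sqrt p+1)$ of the scaled hyperplanes, and by a volume bound it contains at most $(1+70/\sqrt\zeta)^{p-1}$ of the points chosen in each. So a sketch has at most $(C_0/\gamma)^{(p-1)/2}$ points, for an absolute constant $C_0$.

\begin{lemma}\label{lem:sketch}
Let $G$ be a group with sketch $K$, and let $\Delta=\diam K$.
\begin{itemize}
\item[(a)] If $q\in\R^p$ and $d(q,G)\ge\Delta/4$, then $d(q,K)\le d(q,G)+\zeta\Delta$.
\item[(b)] Every point of $G$ is within $\zeta\Delta$ of $\conv K$.
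\end{itemize}
\end{lemma}
\begin{proof}
Both claims are trivial for singletons. For any other group, of scale $\sigma$, we prove a stronger form of (a) by induction on merges: if $d(q,G)\ge\Delta/4$, then some $s\in\sigma N$ satisfies
\begin{equation}\label{eq:probe}
d(s,K)\le3\sigma\qquad\text{and}\qquad|q-s|+d(s,K)\le d(q,G)+2\zeta\sigma .
\end{equation}
Let $G=G_1\cup G_2$ and $K=\textsc{Thin}(K_1\cup K_2)$, numbered so that $d(q,G)=d(q,G_1)$. Since $\diam K_1\le\Delta$, the hypothesis on $q$ holds for $G_1$. By the definition of {\sc Thin}, it suffices to prove~\eqref{eq:probe} with $K_1$ in place of $K$. If $K_1$ has scale $\sigma$, this is the induction hypothesis.

Otherwise $G_1$ is a singleton or has scale at most $\sigma/2$. In both cases, some $x\in K_1$ has $|q-x|\le d(q,G)+\zeta\sigma$. Also $|q-x|\ge\Delta/4\ge4\sigma$. Let $a$ be the unit vector from $x$ towards $q$. There is a point $s=x+ta+e$ of $\sigma N$ with $\sigma\le t\le2\sigma$ and $|e|\le\sqrt\zeta\,\sigma$. In particular, $|s-x|\le3\sigma$. With $t'=|q-x|-t\ge\sigma$, we have
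\[
|s-x|+|q-s|=|ta+e|+|t'a-e|\le\Big(t+\langle a,e\rangle+\frac{|e|^2}{2t}\Big)+\Big(t'-\langle a,e\rangle+\frac{|e|^2}{2t'}\Big)\le|q-x|+\zeta\sigma.
\]
This proves~\eqref{eq:probe}, and (a) follows by the triangle inequality.

For (b), apply (a) to $q=ta$ for an arbitrary unit vector $a$, and let $t\to\infty$. This gives $\max_{w\in G}\langle a,w\rangle\le\max_{w\in K}\langle a,w\rangle+\zeta\Delta$, and (b) follows by separation of convex sets.
\end{proof}

A margin on the stored points certifies niceness on all the points.

\begin{lemma}\label{lem:certify}
Let $\C$ be a clustering of $X$ whose clusters are unions of groups. If its restriction to the union of all sketches has margin $\gamma$, then $\C$ is nice.
\end{lemma}
\begin{proof}
Let $(x,y,z)$ be a triple of a cluster $C$. Let $K$ be the union of the sketches in $C$, and let $\Delta=\diam K$. If $\Delta=0$, then $C$ is a singleton and there is nothing to prove. Let $G'$ be the group of $z$, with sketch $K'$ of diameter $\Delta'$.

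Fix $q\in K$. Put $D=d(q,K')$ and $R=\max_{w\in K}|q-w|\ge\Delta/2$. The hypothesis gives $D>(1+\gamma)R$. It also gives $|w-w'|<|w-q|$ for all $w,w'\in K'$. Taking $w$ nearest to $q$, we see that $\Delta'\le2D$. Moreover, any convex combination $\bar w=\sum_i\lambda_iw_i$ of points of $K'$ satisfies
\begin{equation}\label{eq:hull}
|q-\bar w|^2=\sum_i\lambda_i|q-w_i|^2-\frac12\sum_{i,j}\lambda_i\lambda_j|w_i-w_j|^2\ \ge\ \frac12\sum_i\lambda_i|q-w_i|^2\ \ge\ \frac{D^2}2 .
\end{equation}
By Lemma~\ref{lem:sketch}(b), $d(q,G')\ge D/\sqrt2-\zeta\Delta'\ge(1/\sqrt8-1/30)\Delta'\ge\Delta'/4$. So Lemma~\ref{lem:sketch}(a) applies, and
\[
|q-z|\ge d(q,G')\ge D-\zeta\Delta'\ge(1-2\zeta)(1+\gamma)R\ge(1+\gamma/2)R .
\]

Consequently $\Phi(q,w)=|q-z|^2-|q-w|^2$ is at least $\gamma\Delta^2/4$ for all $q,w\in K$. Since $\Phi$ is affine in $q$ and concave in $w$, this bound extends to all $q,w\in\conv K$. For such points $|q-w|\le\Delta$, and therefore
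\[
|q-z|-|q-w|\ge\big(\sqrt{1+\gamma/4}-1\big)\Delta\ge\gamma\Delta/9 .
\]
By Lemma~\ref{lem:sketch}(b), $x$ and $y$ are within $\zeta\Delta$ of $\conv K$. Hence $|x-z|-|x-y|\ge\gamma\Delta/9-3\zeta\Delta>0$.
\end{proof}

\begin{thm}\label{thm:margin}
Suppose that $X\subset\R^p$ has a unique nice $k$-clustering. There is a deterministic one-pass algorithm that, for every order of the data, returns $k$ centers inducing this clustering, and stores at most
\begin{itemize}
\item $2^k(C_0/\gamma)^{(p-1)/2}$ points, if $p\ge2$ and the clustering has a known margin $0<\gamma\le1$;
\item $2^k+1$ points, with no assumption on the margin, if $p=1$.
\end{itemize}
\end{thm}
\begin{proof}
For $p\ge2$, run Algorithm~\ref{alg:merge}. Then search for a partition of the groups into $k$ classes that has margin $\gamma$ on the stored points. The target provides one. By Lemma~\ref{lem:certify}, any such partition is nice on $X$, and so is the target. Return one stored point from each class.

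For $p=1$, let {\sc Thin} keep the leftmost and rightmost points, so that each group lies in the convex hull of its sketch. Search for a partition into $k$ classes that is nice on the stored points. In the notation of the last proof,~\eqref{eq:hull} shows that each $q\in K$ is outside the interval $\conv K'$. So $|q-z|\ge D>R$. Thus $\Phi$ is positive on $K\times K$, and hence on $\conv K\times\conv K\supseteq C\times C$. Again the partition is nice on $X$.
\end{proof}

Without a margin, passes can be traded for memory at the rate that Theorem~\ref{thm:main} allows.

\begin{thm}\label{thm:passes}
In any metric space and for any $r\ge2$, a unique nice $k$-clustering of $n$ points can be found deterministically in $r$ passes, storing $O(2^k\lceil n/(r-1)\rceil)$ points and $O(4^k)$ further bits.
\end{thm}
\begin{proof}
In the first pass, run Algorithm~\ref{alg:merge} with one-point sketches. This yields a set $T$ of at most $2^{k-1}$ centers that meets every target cluster, so the cells induced by $T$ refine the target. Each $k$-leaf shape in the single-linkage tree of $T$ gives a candidate clustering by merging cells. There are at most $4^k$ candidates, and by Lemma~\ref{lem:sl} the target is among them.

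Cut the stream into $r-1$ segments of nearly equal length. Store segment $j$ during pass $j$. During pass $j+1$, find for each of its points $x$ the nearest and the farthest data point in every cell. These determine which candidates have a violation whose first point is $x$. Mark those candidates and discard the segment. At the end, only the target is unmarked.
\end{proof}

\section{What extra clusters can achieve}

Theorem~\ref{thm:main} says that an algorithm with sublinear memory can do essentially no better than to play the guessing game. We finish by showing that very little memory is needed to play it optimally.

\begin{alg}\label{alg:guess} Guess a shape.
\begin{tabbing}
Run Algorithm~\ref{alg:merge} with one-point sketches, and let $T$ be the set of stored points\\
Let $Z$ be the single-linkage tree of $T$\\
Draw a shape $Q$ from an optimal $\nu$ in~\eqref{eq:game}\\
Return one point of $T$ from below each leaf of $Q\cap Z$
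\end{tabbing}
\end{alg}

\begin{thm}\label{thm:guess}
Let $\C$ be a nice $k$-clustering of a data set in any metric space, and let $\ell\ge k\ge2$. For every order of the data, Algorithm~\ref{alg:guess} makes one pass, stores at most $2^{k-1}+1$ points, and returns at most $\ell$ centers. They induce a refinement of $\C$ with probability at least $v(k,\ell)$.
\end{thm}
\begin{proof}
The shape $Q\cap Z$ is contained in $Q$, so it has at most $\ell$ leaves. The set $T$ meets every cluster. By Lemma~\ref{lem:sl}, the sets $C\cap T$ are the leaves of a $k$-leaf shape $P\subseteq Z$, which does not depend on $Q$. With probability at least $v(k,\ell)$ we have $P\subseteq Q$, and so $P\subseteq Q\cap Z$. In that case every cluster receives a center, and the centers induce a refinement of $\C$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:guess} determine the value of extra clusters in every dimension $p\ge2$. For fixed $k\ge3$ and $\ell\ge k$, success probability $v(k,\ell)$ is attainable in one pass with a constant number of stored points, while any constant improvement requires $rb=\Omega(n)$. By Observation~\ref{obs:value}, an algorithm with $rb=o(n)$ needs at least $2^{k-2}$ clusters to succeed half of the time, and all $2^{k-1}$ to succeed with probability tending to one. This holds even when the data is planar and randomly ordered and has only one nice $k$-clustering.

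\begin{thebibliography}{11}

\bibitem{AD} M.~Ackerman and S.~Dasgupta. Incremental clustering: The case for extra clusters. In \emph{NIPS}, 2014. arXiv:1406.6398.

\bibitem{AHV} P.~K. Agarwal, S.~Har-Peled, and K.~R. Varadarajan. Approximating extent measures of points. \emph{Journal of the ACM}, 51(4):606--635, 2004.

\bibitem{AMM} S.~Arya, T.~Malamatos, and D.~M. Mount. Space-time tradeoffs for approximate nearest neighbor searching. \emph{Journal of the ACM}, 57(1), 2009.

\bibitem{BBV} M.-F. Balcan, A.~Blum, and S.~Vempala. A discriminative framework for clustering via similarity functions. In \emph{STOC}, 2008.

\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences}, 68(4):702--732, 2004.

\bibitem{CCM} A.~Chakrabarti, G.~Cormode, and A.~McGregor. Robust lower bounds for communication and stream computation. \emph{Theory of Computing}, 12(10):1--35, 2016.

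\bibitem{Chan} T.~M. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. \emph{Computational Geometry}, 35:20--35, 2006.

\bibitem{CWWZ} V.~Cohen-Addad, L.~Wang, D.~P. Woodruff, and S.~Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.

\bibitem{Dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10(3):227--236, 1974.

\bibitem{FKZ} J.~Feigenbaum, S.~Kannan, and J.~Zhang. Computing diameter in the streaming and sliding-window models. \emph{Algorithmica}, 41:25--41, 2005.

\bibitem{KMKM} A.~Kobren, N.~Monath, A.~Krishnamurthy, and A.~McCallum. An online hierarchical algorithm for extreme clustering. arXiv:1704.01858, 2017.

\end{thebibliography}

\end{document}
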